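# Noise Is the Hardest Target: Sampling Error, Entropic Bias and the Manifold Hypothesis in Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error made when a quadratic Optimal Transport (OT) cost is computed from samples is usually predicted from the intrinsic dimension $d$ of the data. We identify what governs this error for an arbitrary bounded data distribution: it is the transport of the data to pure noise. The entropic bias against any target exceeds the entropic bias against noise by at most $\mathcal O(\varepsilon)$. In the nonparametric regime, the largest sampling error over all bounded targets is determined, up to logarithmic factors, by the bias of the distribution and of its restrictions against noise. We then decide when the intrinsic dimension makes the right prediction. If the bias against a single absolutely continuous target is $\mathcal O(n^{-2/d})$, then the data lie on countably many $C^2$ manifolds of dimension $d$, up to a set of zero $d$-dimensional measure. The manifold hypothesis, known to be sufficient for this rate, is therefore also necessary. For non-integer $d$ the rate fails by a power of $n$, and we find the smallest possible loss.

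## 1 Introduction

Computing a Wasserstein distance between large datasets involves two approximations. The measures are replaced by samples, and the resulting problem is often regularized by entropy. Each step creates a bias. Choosing a sample size, choosing a regularization and extrapolating the bias away all require knowing how large these biases are for the data at hand.

**Sampling error.** In $\mathbb R^D$ with $D>4$, the plug-in estimator of $W_2^2$ has worst-case error of order $n^{-2/D}$ (Chizat et al., 2020; Manole & Niles-Weed, 2024). Kato & Wang (2026) study how minimax rates depend on the separation of the two measures.

**Adaptation to low dimension.** The distance between a measure and its own sample is governed by covering numbers (Weed & Bach, 2019). For two different measures, Hundrieser et al. (2024) showed that the simpler one controls the error. For the quadratic cost and $d>4$, they obtain $n^{-1/d}$ if one support has covering dimension $d$, and $n^{-2/d}$ if it lies in a $C^2$ manifold of dimension $d$. Regularized costs are treated by Stromme (2024), Groppe & Hundrieser (2024) and González-Sanz et al. (2026).

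**Entropic bias.** Upper bounds in terms of entropy or quantization dimensions are due to Carlier et al. (2023) and Eckstein & Nutz (2024). Exact expansions are known for densities (Cardoso-Perelló et al., 2026; Nenna et al., 2026) and in the semi-discrete case (Altschuler et al., 2022).

**Missing Pieces.** Genans & Wintenberger (2026) turn this theory into a procedure. They estimate $d$ from nearest-neighbor distances within one dataset, and use it to calibrate the regularization and a Richardson extrapolation for the transport to a second dataset. Their proposal raises two questions that, to our knowledge, the results above leave open. Can an experiment on one distribution predict its error against all targets? And for which distributions does the nearest-neighbor dimension predict it correctly?

**Contributions.** We answer both questions for individual distributions, with no regularity assumption on the transport maps.

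- **A universal target.** Noise maximizes the entropic bias up to $\mathcal O(\varepsilon)$ (Theorem 3.1) and determines the worst sampling error up to logarithms (Theorem 3.2). For $s\ge4$, a rate $n^{-2/s}$ against noise gives, up to logarithms, the rate $n^{-2/(s+2)}$ against every target. It gives $n^{-2/s}$ after an arbitrarily small mass is discarded.
- **A converse to the manifold theorem.** The rate $n^{-2/d}$ against one absolutely continuous target forces the data onto $C^2$ manifolds (Theorem 4.1). For non-integer dimensions and uniformly rough supports, the exponent itself changes (Theorem 4.3).
- **Consequences for extrapolation.** Richardson extrapolation with exponent $2/d$ can gain a power of $n$ over $n^{-2/d}$ only under the manifold hypothesis. The relevant exponent can be estimated by transporting the sample to noise (Section 5).

**Notations.** $B$ is the closed unit ball of $\mathbb R^D$, $\lambda$ the uniform probability on $B$, and $\gamma$ the standard Gaussian. We write $|E|$ for volume, $\mathcal H^d$ for Hausdorff measure, $h$ for differential entropy and $I$ for mutual information. The measure $\mu_A$ is $\mu$ conditioned on $A$, and $\mu f=\int f\,d\mu$. The empirical measures $\hat\mu_n,\hat\nu_n$ come from independent i.i.d. samples. Constants hidden in $\lesssim$ are universal in Section 3 and Appendix A. Elsewhere they may depend on $D$ and on the measures.

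## 2 Preliminaries

### 2.1 Potentials and the Duality Gap

All measures are probabilities with finite second moment, and the cost is $c(x,y)=\frac12\|x-y\|^2$. Thus
$$\mathrm{OT}(\mu,\nu)=\tfrac12W_2^2(\mu,\nu)=\tfrac12\mu\|\cdot\|^2+\tfrac12\nu\|\cdot\|^2-\mathrm{MC}(\mu,\nu),$$
where $\mathrm{MC}(\mu,\nu)$ is the maximum of $\mathbb E\langle X,Y\rangle$ over couplings.

Let $\mu\in\mathcal P(B)$. By duality (Villani, 2009), there is a convex $1$-Lipschitz function $\psi$ on $\mathbb R^D$ such that the gap
$$\Gamma(x,z)=\psi^*(x)+\psi(z)-\langle x,z\rangle\ge0$$
vanishes almost everywhere under any optimal plan. Put $K_t(x)=\{z:\Gamma(x,z)\le t\}$. Since $\langle x-x',z-z'\rangle=\Gamma(x,z')+\Gamma(x',z)-\Gamma(x,z)-\Gamma(x',z')$, we have
$$\langle x-x',z-z'\rangle\ge-2t\qquad\text{for }z\in K_t(x),\ z'\in K_t(x').\tag{1}$$

### 2.2 Statistical and Entropic Biases

The two biases are
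$$b_n(\mu,\nu):=\mathbb E\,\mathrm{OT}(\hat\mu_n,\nu)-\mathrm{OT}(\mu,\nu)=\mathbb E\min_{\pi\in\Pi(\hat\mu_n,\nu)}\int\Gamma\,d\pi,\tag{2}$$
$$\Delta_\varepsilon(\mu,\nu):=\mathrm{OT}_\varepsilon(\mu,\nu)-\mathrm{OT}(\mu,\nu)=\min_{X\sim\mu,\,Y\sim\nu}\big\{\mathrm{MC}(\mu,\nu)-\mathbb E\langle X,Y\rangle+\varepsilon I(X;Y)\big\}.\tag{3}$$
Here $\mathrm{OT}_\varepsilon$ carries the penalty $\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)$. The second form of (2) holds because $c-\Gamma$ is a function of $x$ plus a function of $z$. By convexity, sampling $\nu$ as well can only increase the bias.

The **noise bias** of $\mu$ is $b_n(\mu):=b_n(\mu,\lambda)$. Its **worst sampling error** is
$$\mathcal E_n(\mu):=\mathbb E\sup_{\nu\in\mathcal P(B)}\big|\mathrm{OT}(\hat\mu_n,\nu)-\mathrm{OT}(\mu,\nu)\big|+\sup_{\nu\in\mathcal P(B)}\mathbb E\big|\mathrm{OT}(\hat\mu_n,\hat\nu_n)-\mathrm{OT}(\mu,\nu)\big|.$$
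The first term covers targets fitted to the sample, such as generative models. The second is the usual two-sample risk. Each is at least $b_n(\mu)$.

## 3 A Universal Target for Both Errors

### 3.1 The Entropic Bias

**Theorem 3.1.** *Let $\mu,\nu,\rho$ be probabilities on $\mathbb R^D$, with $h(\rho)$ finite. For every $\varepsilon>0$,*
$$\Delta_\varepsilon(\mu,\nu)\le\Delta_\varepsilon(\mu,\rho)+\kappa\,\varepsilon,$$
*where $\kappa<\infty$ depends only on $\nu$ and $\rho$. If $\rho=\lambda$ and $\nu\in\mathcal P(B)$, one can take $\kappa=D\log2$. If $\rho=\gamma$, one can take $\kappa=\sigma\sqrt D$, where $\sigma^2$ is the trace of the covariance of $\nu$.*

*Proof.* Let $(X,Z)$ attain $\Delta_\varepsilon(\mu,\rho)$, and let $(X,Y)$ attain $\mathrm{MC}(\mu,\nu)$, with $Y$ and $Z$ independent given $X$. Set $U=Y+Z$. Given $U$, draw an independent copy $(Y',Z')$ of $(Y,Z)$ from its conditional law. Then $Y'\sim\nu$, $Z'\sim\rho$ and $Y-Y'=Z'-Z$. Hence
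$$\mathrm{MC}(\mu,\nu)-\mathbb E\langle X,Y'\rangle=\mathbb E\langle X,Z'-Z\rangle\le\mathrm{MC}(\mu,\rho)-\mathbb E\langle X,Z\rangle.$$
By data processing,
$$I(X;Y')\le I(X,Y;U)=h(U)-h(Z\mid X)=I(X;Z)+h(U)-h(\rho).$$
Using $(X,Y')$ in (3) proves the inequality with $h(U)-h(\rho)$ in place of $\kappa$.

The entropy $h(U)$ is at most that of an isotropic Gaussian with the same total variance, which is bounded in terms of $\nu$ and $\rho$. For $\rho=\gamma$ this gives $h(U)-h(\rho)\le D\log(1+\sigma/\sqrt D)\le\sigma\sqrt D$. For $\rho=\lambda$, use $U\in2B$. ∎

For continuous data, $\Delta_\varepsilon$ is typically of order $\varepsilon\log(1/\varepsilon)$. The coefficient of this leading term is therefore the same for all targets of finite entropy, and no other target produces a larger one.

### 3.2 The Sampling Error

A small part of $\mu$ receives only a small part of the noise, whereas another target could spread it over the whole ball. We account for this by also transporting restrictions of $\mu$ to noise:
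$$\mathcal N_n(\mu):=\sup\Big\{\sqrt{\tfrac{m\,\mu(A)}{n}}\;b_m(\mu_A)\ :\ A\text{ Borel},\ 1\le m\le n\mu(A)\Big\}.$$

**Theorem 3.2.** *For every $D$, every $\mu\in\mathcal P(B)$ and every $n\ge2$,*
$$\mathcal N_n(\mu)\ \lesssim\ n^{-1/2}+\max_{k\le n}\sqrt{k/n}\;\mathcal E_k(\mu)\ \lesssim\ n^{-1/2}+D(\log n)^4\,\mathcal N_n(\mu).$$

The middle term is $\mathcal E_n(\mu)$ with its decay capped at the parametric speed. It is of order $n^{-a}$ whenever $\mathcal E_n(\mu)\asymp n^{-a}$ with $a\le1/2$. In particular, over any class of distributions closed under conditioning, such as all distributions on a given set, the single target $\lambda$ attains the worst nonparametric exponent.

The noise bias of $\mu$ alone gives almost the same information.

**Theorem 3.3.** *Suppose that $b_n(\mu)\le Kn^{-2/s}$ for all $n$, with $s\ge4$ and $K\ge1$. Then, for $n\ge2$:*

1. *$\mathcal E_n(\mu)\lesssim DK(\log n)^4\,n^{-2/(s+2)}$.*
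2. *For each $\delta\in(0,1)$ there is a Borel set $G$, independent of $n$, such that $\mu(G)\ge1-\delta$ and every probability $\mu'$ concentrated on $G$ satisfies $\mathcal E_n(\mu')\lesssim DK\delta^{-1}(\log n)^3\,n^{-2/s}$.*

Both theorems are proved in Appendix A. We give the geometric step here.

For nonempty $A\subset B$, let $P(A,t)$ be the largest number of pairs $(x_a,y_a)\in A\times B$ such that
$$\langle x_a-x_b,\,y_a-y_b\rangle>t\qquad\text{for all }a\ne b.$$
This counts the points of $A$ that some target can tell apart at resolution $t$.

**Lemma 3.4.** *Suppose that each $x\in A$ is assigned a Borel set $E_x\subset RB$ with $|E_x|\ge v$, and that $\langle x-x',z-z'\rangle\ge-t$ whenever $z\in E_x$ and $z'\in E_{x'}$. Then $P(A,t/\ell)\le|(R+\ell)B|/v$ for every $\ell>0$.*

*Proof.* Take pairs as in the definition of $P(A,t/\ell)$. If $z+\ell y_a=z'+\ell y_b$ with $z\in E_{x_a}$ and $z'\in E_{x_b}$, then
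$$\ell\langle x_a-x_b,y_a-y_b\rangle=-\langle x_a-x_b,z-z'\rangle\le t,$$
so $a=b$. The sets $E_{x_a}+\ell y_a$ are thus disjoint subsets of $(R+\ell)B$. ∎

Transport to noise supplies such sets for every distribution.

**Proposition 3.5.** *Let $\mu\in\mathcal P(B)$, let $\nu$ be any target, and put $G(m,t)=\{x\in B:\nu(K_t(x))\ge\frac1{2m}\}$. Then*
$$\mu\big(G(m,t)^c\big)\le2b_m(\mu,\nu)/t.$$
*If $\nu=\lambda$, then moreover $P(G(m,t),2Dt)\le6m$.*

*Proof.* Write a plan between $\hat\mu_m$ and $\nu$ as $\sum_i\delta_{X_i}\otimes\nu_i$, where $\nu_i\le\nu$ has mass $1/m$. If $X_i\notin G(m,t)$, at least half of $\nu_i$ lies outside $K_t(X_i)$, so $\int\Gamma(X_i,\cdot)\,d\nu_i\ge t/(2m)$. Summing over $i$ in (2) gives the first claim.

For the second, (1) lets us apply Lemma 3.4 with $E_x=K_t(x)\cap B$, $R=1$ and $\ell=1/D$. The resulting bound is $2m(1+1/D)^D\le6m$. ∎

**Remark 3.6 (Gaussian noise removes the ambient dimension).** Let $\gamma(E)\ge1/(2m)$ and $\|w\|\le\ell:=(2\log4m)^{-1/2}$. Since $\gamma\{z:\langle w,z\rangle>1\}\le1/(4m)$,
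$$\gamma(E+w)=\int_Ee^{-\langle w,z\rangle-\|w\|^2/2}\,d\gamma(z)\ge\frac{e^{-3/2}}{4m}.$$
For $\nu=\gamma$, the same disjointness argument therefore gives $P(G(m,t),2t/\ell)\le18m$. Consequently the upper bounds of Theorems 3.2 and 3.3 hold with $\lambda$ replaced by $\gamma$ and $D$ replaced by $\sqrt{\log n}$.

**Comparison to the literature.** Earlier bounds start from a geometric hypothesis on the support. The theorems above compare two transport problems for the same arbitrary measure. Resampling a plan given a coarse observation goes back to the block approximation of Carlier et al. (2017); the new ingredient in Theorem 3.1 is the observation $Y+Z$. Lemma 3.4 is an approximate form of the injectivity argument of Minty (1962), which Alberti & Ambrosio (1999) used to study singular sets and Carlier et al. (2023) used in entropic OT.

## 4 Sampling Error and the Manifold Hypothesis

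### 4.1 The Rate $n^{-2/d}$ Forces a Manifold

Let $d>0$ be real. We say that $\mu$ satisfies the **manifold hypothesis in dimension $d$** if $d$ is an integer and $\mu$ is concentrated on countably many $d$-dimensional $C^2$ submanifolds.

**Theorem 4.1.** *Let $\mu\in\mathcal P(B)$, let $\nu$ be absolutely continuous, and let $0<d\le D$.*

1. *Suppose that $\liminf_n n^{2/d}\,b_n(\mu,\nu)<\infty$. Then $\mu$ is concentrated on the union of an $\mathcal H^d$-null set and, if $d$ is an integer, countably many $d$-dimensional $C^2$ submanifolds. In particular, if $\mu\ll\mathcal H^d$, the manifold hypothesis holds in dimension $d$.*
2. *Suppose that $\mu(B(x,r))\le Cr^d$ for all $x$ and $r$, that $h(\nu)$ is finite, and that*
$$\liminf_{\varepsilon\to0}\Big(\frac{\Delta_\varepsilon(\mu,\nu)}{\varepsilon}-\frac d2\log\frac1\varepsilon\Big)<\infty.$$
*Then the manifold hypothesis holds in dimension $d$.*

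The proof is in Appendix B. The rate forces the derivative of the Brenier map from $\nu$ to $\mu$ to have rank $d$. Its fibers are then convex sets of dimension at least $D-d$, and a theorem of Alberti (1994) produces the manifolds.

**Corollary 4.2.** *Let $4<d\le D$, and let $\mu\in\mathcal P(B)$ satisfy $\mu\ll\mathcal H^d$. The following are equivalent:*

1. *The manifold hypothesis holds in dimension $d$.*
2. *There are sets $A$ of mass arbitrarily close to $1$ with $\mathcal E_n(\mu_A)=\mathcal O(n^{-2/d})$.*
3. *There are sets $A$ of mass arbitrarily close to $1$ with $b_n(\mu_A)=\mathcal O(n^{-2/d})$.*

**Comparison to the literature.** The implication from 1 to 2 is essentially the theorem of Hundrieser et al. (2024). The converse appears to be new. Nearest-neighbor rates cannot detect the distinction. On any compact $C^1$ graph of dimension $d$ with its uniform measure, nearest-neighbor distances are of order $n^{-1/d}$. Yet some such graphs cannot be covered, up to a null set, by countably many $C^2$ manifolds (Anzellotti & Serapioni, 1994). For these, $n^{2/d}b_n(\mu,\nu)\to\infty$ against every absolutely continuous target.

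### 4.2 When the Exponent Changes

**Theorem 4.3.** *Let $1\le k<D$ be an integer, $0<\alpha\le1$ and $p\ge k-1+\alpha$. Suppose that $\mu\in\mathcal P(B)$ satisfies*
$$\mu\{x\in B(x_0,r):\operatorname{dist}(x,V)\le w\}\le Cr^pw^\alpha\tag{4}$$
*for all $x_0$, all affine $k$-planes $V$ and all $0<w\le r$. Then every $\nu\in\mathcal P(B)$ with bounded density satisfies*
$$b_n(\mu,\nu)\gtrsim n^{-2/s_*},\qquad s_*=\frac{p+(k+2)\alpha}{1+\alpha}.$$

Two cases are of particular interest.

- **Non-integer dimension.** Suppose that $\mu(B(x,r))\lesssim r^d$, with $d=k+\alpha$ and $0<\alpha<1$. Covering the set in (4) by $\mathcal O((r/w)^k)$ balls of radius $w$ gives (4) with $p=k$. Hence every such measure has $s_*=k+\frac{2\alpha}{1+\alpha}>d$.
- **Rough supports.** Suppose that $d=k$ is an integer and that the left side of (4) is at most $Cr^d(w/r^\beta)^\alpha$, with $1\le\beta<2$ and $\alpha(1+\beta)\le1$. This says that at scale $r$ the mass deviates from every $d$-plane by at least order $r^\beta$. Then $s_*=d+\frac{\alpha(2-\beta)}{1+\alpha}>d$.

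Product measures give exact rates. Call a probability on $\mathbb R$ *$\alpha$-regular* if intervals of radius $r\le1$ centered in its support have mass of order $r^\alpha$.

**Proposition 4.4.** *Let $\mu=\mu_1\otimes\dots\otimes\mu_q\otimes\delta_0^{\otimes(D-q)}\in\mathcal P(B)$, where $\mu_i$ is $\alpha_i$-regular and $0<\alpha_i\le1$. If $s:=\sum_i\frac{2\alpha_i}{1+\alpha_i}>4$, then*
$$b_n(\mu)\asymp\mathcal E_n(\mu)\asymp n^{-2/s}.$$

The intrinsic dimension of this measure is $d=\sum_i\alpha_i$. The choice $(1,\dots,1,\alpha)$ shows that the exponent in the first case above is optimal for every non-integer $d>4$. For $d=10$ and $D=20$, a cube has $s=10$, while a product of twenty Cantor measures of dimension $1/2$ has $s=40/3$. Their nearest-neighbor distances decay at the same rate.

Theorem 4.3 and Proposition 4.4 are proved in Appendix C.

## 5 Richardson Extrapolation and Dimension Estimation

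Write $\widehat{\mathrm{OT}}_n=\mathrm{OT}(\hat\mu_n,\hat\nu_n)$. The unregularized analogue of the extrapolation of Genans & Wintenberger (2026), calibrated to dimension $d$, is
$$\hat R_n=\frac{2^{2/d}\,\widehat{\mathrm{OT}}_{2n}-\widehat{\mathrm{OT}}_n}{2^{2/d}-1}.$$

**Proposition 5.1.** *Let $0<d\le D$, let $\mu\in\mathcal P(B)$ satisfy $\mu\ll\mathcal H^d$, and let $\nu$ be absolutely continuous. If the bias of $\hat R_n$ is $\mathcal O(n^{-2/d-\xi})$ for some $\xi>0$, then the manifold hypothesis holds in dimension $d$.*

*Proof.* Let $u_n=n^{2/d}(\mathbb E\,\widehat{\mathrm{OT}}_n-\mathrm{OT}(\mu,\nu))$. The difference $u_{2n}-u_n$ equals $(2^{2/d}-1)n^{2/d}$ times the bias of $\hat R_n$. It is therefore summable along powers of $2$, and $u_n$ is bounded along them. Since $u_n\ge n^{2/d}b_n(\mu,\nu)$, Theorem 4.1 applies. ∎

The exponent of the noise bias can be estimated from one dataset. Split $m^2$ observations into $m$ blocks of size $m$, and set
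$$\hat b_m=\frac1m\sum_{j=1}^m\mathrm{OT}(\hat\mu_m^{(j)},\lambda)-\mathrm{OT}(\hat\mu_{m^2},\lambda),\qquad\hat s_m=\frac{2\log m}{\log(1/\hat b_m)}.$$

**Proposition 5.2.** *If $b_m(\mu)=m^{-2/s+o(1)}$ with $s>2$, then $\hat s_m\to s$ almost surely.*

*Proof.* We have $\mathbb E\hat b_m=b_m(\mu)-b_{m^2}(\mu)=m^{-2/s+o(1)}$. Changing one observation changes $\hat b_m$ by at most $4/m^2$. By McDiarmid's inequality and Borel–Cantelli, almost surely $|\hat b_m-\mathbb E\hat b_m|\le4\sqrt{\log m}/m$ for all large $m$. This is negligible because $s>2$. ∎

By Theorem 3.3, this one exponent controls the error against every bounded target.

## 6 Conclusion and Future Work

The difficulty of quadratic OT for a given distribution can be measured by transporting it to noise. The resulting bias can have the order $n^{-2/d}$ predicted by the intrinsic dimension only when the $d$-dimensional part of the data lies on $C^2$ manifolds.

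We have not optimized the logarithms in Theorem 3.2, and we do not know the best constant in place of the additive $2$ in Theorem 3.3. The estimator $\hat s_m$ requires semi-discrete OT solves, so a solver-free version would be useful. Our arguments use the bilinear structure of the quadratic cost, and we do not know which other costs admit a universal target.

## A Proof of Theorems 3.2 and 3.3: Control of the Sampling Error

### A.1 From packing numbers to the sampling error

For nonempty $A\subset B$, let $\mathcal F_A$ consist of the finite functions $u\mapsto\sup_{v\in A}\{\langle u,v\rangle-w(v)\}$ that vanish at $0$, where $w:A\to\mathbb R\cup\{+\infty\}$. They are convex, $1$-Lipschitz, and bounded by $1$ on $B$. For $\mu,\mu'\in\mathcal P(B)$,
$$\sup_{\nu\in\mathcal P(B)}|\mathrm{MC}(\mu,\nu)-\mathrm{MC}(\mu',\nu)|=\sup_{f\in\mathcal F_B}|(\mu-\mu')f|.\tag{5}$$
The inequality $\le$ follows from $\mathrm{MC}(\mu,\nu)=\min_{f\in\mathcal F_B}(\mu f+\nu f^*)$. Conversely, given $f$, let $\nu$ be the image of $\mu$ under a Borel selection of $\partial f$. Then $f$ is optimal for $(\mu,\nu)$, so $\mathrm{MC}(\mu,\nu)-\mathrm{MC}(\mu',\nu)\ge(\mu-\mu')f$. Exchanging $\mu$ and $\mu'$ gives the other sign. This argument is as in Wiesel & Zhang (2023).

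A finite set is *$t$-shattered* by a class $\mathcal F$ if there are levels $l_a$ at its points such that, for every subset, some $f\in\mathcal F$ is at least $l_a+t$ on the subset and at most $l_a$ off it. Let $v(t)$ be the largest size of a $t$-shattered subset of $\{u_1,\dots,u_k\}$. Theorem 1.2 of Rudelson & Vershynin (2006) bounds the uniform $L^2$ entropy integral by a universal multiple of $\int_0^\infty\sqrt{v(t)}\,dt$. With Dudley's inequality it gives, for $\mathcal F$ bounded by $1$ and independent random signs $\sigma_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le k}\sigma_if(u_i)\Big|\lesssim\sqrt k\Big(1+\int_0^2\sqrt{v(t)}\,dt\Big).\tag{6}$$

Define
$$\Phi_G(u)=\int_0^2\min\big\{u,\sqrt{u\,P(G,t)}\big\}\,dt.$$
This function is concave in $u$ and nondecreasing in both $u$ and $G$. It satisfies $2\min\{u,\sqrt u\}\le\Phi_G(u)\le2u$.

**Lemma A.1.** *If finitely many disjoint nonempty Borel sets $G_j\subset B$ carry $\mu$, then*
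$$\mathcal E_n(\mu)\lesssim n^{-1/2}+\frac1n\sum_j\Phi_{G_j}\big(n\mu(G_j)\big).$$

*Proof.* **Shattering.** Suppose that $x_1,\dots,x_M\in G$ are $t$-shattered by $\mathcal F_B$. For each $a$, choose $f$ with $f(x_a)\ge l_a+t$ and $f(x_b)\le l_b$ for $b\ne a$. Choose $y_a\in B$ attaining the supremum that defines $f(x_a)$ to within $t/4$. Then
$$\langle x_b-x_a,y_a\rangle\le f(x_b)-f(x_a)+t/4\le l_b-l_a-3t/4.$$
Adding this to the same inequality with $a$ and $b$ exchanged gives $\langle x_a-x_b,y_a-y_b\rangle>t$. So $M\le P(G,t)$.

With the roles of $x$ and $y$ exchanged, the same bound holds for subsets of $B$ shattered by $\mathcal F_G$. This symmetry is the counterpart of the entropy identity of Hundrieser et al. (2024). In both cases, the right side of (6) is $\lesssim\Phi_G(k)$.

**First term of $\mathcal E_n$.** The second moment of $\hat\mu_n$ contributes $\mathcal O(n^{-1/2})$. For the rest, apply (5), symmetrize, and split the sample according to the sets $G_j$. If $n_j$ points fall in $G_j$, we obtain a constant times $n^{-1}\sum_j\mathbb E\Phi_{G_j}(n_j)$. Jensen's inequality gives the claim.

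**Second term of $\mathcal E_n$.** The bias is nonnegative, and the standard deviation is $\lesssim n^{-1/2}$ by the Efron–Stein inequality. It remains to bound the bias from above.

Let $\eta_j=\mu(G_j)$, discarding null pieces. Let $\mu^j,\nu^j$ be the marginals of an optimal plan conditioned on $G_j\times B$. Then $\nu=\sum_j\eta_j\nu^j$ and $\sum_j\eta_j\mathrm{OT}(\mu^j,\nu^j)\le\mathrm{OT}(\mu,\nu)$. Up to additive constants, optimal potentials for $(\hat\mu^j_k,\hat\nu^j_k)$ can be chosen in $\mathcal F_B\times\mathcal F_{G_j}$ and feasible on $G_j\times B$. Symmetrization therefore gives
$$\mathbb E\,\mathrm{OT}(\hat\mu^j_k,\hat\nu^j_k)\le\mathrm{OT}(\mu^j,\nu^j)+C\,\Phi_{G_j}(k)/k.$$

Generate both samples with their mixture labels. Let $n_j,n_j'$ be the label counts, and $k_j=\min\{n_j,n'_j\}$. Match the first $k_j$ points of label $j$ in the two samples optimally. Match the remaining points arbitrarily, at cost at most $2$ each. Conditioning on the labels and using $\mathbb Ek_j\le n\eta_j$, we find that the bias is at most
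$$\frac Cn\sum_j\Phi_{G_j}(n\eta_j)+\frac2n\sum_j\mathbb E(n_j-k_j).$$
Finally, $\mathbb E(n_j-k_j)\le\min\{n\eta_j,\sqrt{2n\eta_j}\}\le\Phi_{G_j}(n\eta_j)$. ∎

Splitting the integral at $t=n^{-2/s}$ gives a useful special case. If $\mu(A)=1$ and $s>4$, then
$$P(A,t)=\mathcal O(t^{-s/2})\text{ as }t\to0\quad\Longrightarrow\quad\mathcal E_n(\mu)=\mathcal O(n^{-2/s}).\tag{7}$$

### A.2 From the noise bias to packing numbers

**Lemma A.2.** *For $\mu\in\mathcal P(B)$ and $\delta\in(0,1)$, there is a Borel set $G$ with $\mu(G)\ge1-\delta$ such that, for all $u>0$,*
$$\Phi_G(u)\lesssim\sqrt u\Big(1+\frac D\delta\log^3(2+u)\max_{1\le m\le u}\sqrt m\,b_m(\mu)\Big).$$
*An empty maximum is $0$.*

*Proof.* For $k\ge0$, put $t_k=4(k+1)^2b_{2^k}(\mu)/\delta+2^{-k}/D$. Let $G=\bigcap_kG(2^k,t_k)$, with the sets of Proposition 3.5 for $\nu=\lambda$. Then
$$\mu(G^c)\le\sum_{k\ge0}\frac{\delta}{2(k+1)^2}\le\delta,$$
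and $P(G,t)\le6\cdot2^k$ whenever $t\ge2Dt_k$.

The case $u<1$ follows from $\Phi_G(u)\le2u$. For $u\ge1$, consider the first $k\le\log_2u$ with $t\ge2Dt_k$. Whether or not it exists,
$$\sqrt{\min\{u,P(G,t)\}}\lesssim1+\sum_{2^k\le u}2^{k/2}\,\mathbf 1\{t<2Dt_k\}.$$
Integrate over $t\in[0,2]$ and multiply by $\sqrt u$. ∎

Below, $J=\lceil\log_2n\rceil$. A remainder of mass at most $2^{-J}$ contributes at most $2/n$ in Lemma A.1.

### A.3 Upper bound in Theorem 3.2

Start from $A_0=B$. Given $A_j$ with mass $\eta_j>0$, apply Lemma A.2 to $\mu_{A_j}$ with $\delta=1/2$. Intersect the resulting set with $A_j$ to get $G_j$, and put $A_{j+1}=A_j\setminus G_j$. Stop after $J$ steps, or earlier if no mass is left.

We have $\mu(G_j)\le\eta_j\le2^{-j}$ and
$$\frac{\Phi_{G_j}(n\eta_j)}n\lesssim\sqrt{\frac{2^{-j}}n}+D(\log n)^3\,\mathcal N_n(\mu).$$
Lemma A.1 yields $\mathcal E_n(\mu)\lesssim n^{-1/2}+D(\log n)^4\mathcal N_n(\mu)$. Since $\sqrt k\,\mathcal N_k(\mu)$ is nondecreasing in $k$ and $\mathcal E_1(\mu)\le4$, the same bound holds for $\max_{k\le n}\sqrt{k/n}\,\mathcal E_k(\mu)$.

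### A.4 Lower bound in Theorem 3.2

Let $R_k(\mu)=\mathbb E\sup_{f\in\mathcal F_B}|\sum_{i\le k}\sigma_if(X_i)|$, with $X_i$ i.i.d. of law $\mu$. Fix $A$ of mass $\eta$ and $1\le m\le n\eta$. Put $k=\lceil m/\eta\rceil$, so that $k\le n$ and $k\le2m/\eta$.

By (5) and symmetrization, $b_m(\mu_A)\le2R_m(\mu_A)/m$.

The median of a $\mathrm{Binomial}(k,\eta)$ variable is at least $\lfloor k\eta\rfloor\ge m$. So with probability at least $1/2$, at least $m$ of $k$ samples from $\mu$ fall in $A$. Keeping the first $m$ of them and averaging out the other signs gives $R_m(\mu_A)\le2R_k(\mu)$.

Desymmetrization and (5) give
$$\frac{R_k(\mu)}k\le2\,\mathbb E\sup_{f\in\mathcal F_B}|(\hat\mu_k-\mu)f|+k^{-1/2}\lesssim\mathcal E_k(\mu)+k^{-1/2}.$$
Together, these show $\eta\,b_m(\mu_A)\lesssim\mathcal E_k(\mu)+k^{-1/2}$. Multiply by $\sqrt{m/(\eta n)}\le\sqrt{k/n}$ and take the supremum over $A$ and $m$. ∎

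### A.5 Proof of Theorem 3.3

Because $s\ge4$, the set $G$ of Lemma A.2 satisfies
$$\Phi_G(u)\lesssim\sqrt u+DK\delta^{-1}\log^3(2+u)\,u^{1-2/s}.$$
Lemma A.1 with the single piece $G$ proves part 2.

For part 1, let $H_j$ be this set for $\delta=2^{-j}$, where $1\le j\le J$. The set $G_j=H_j\setminus\bigcup_{i<j}H_i$ has mass at most $2^{1-j}$. Using also $\Phi_{G_j}(u)\le2u$,
$$\frac{\Phi_{G_j}(2^{1-j}n)}n\lesssim\sqrt{\frac{2^{-j}}n}+DK(\log n)^3\min\Big\{2^{-j},\Big(\frac{2^j}n\Big)^{2/s}\Big\}.$$
The minimum is at most $n^{-2/(s+2)}$. Sum over $j$ in Lemma A.1. ∎

## B Proof of Theorem 4.1: Necessity of the Manifold Hypothesis

We use four classical results.

- **Alexandrov's theorem** (Villani, 2009, Theorem 14.25). At almost every $z$, a finite convex function $\psi$ has a second-order Taylor expansion with a positive semidefinite Hessian $H(z)$. Moreover, $\partial\psi(z+w)\subset\nabla\psi(z)+H(z)w+o(\|w\|)B$.
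- **Density bounds** (Mattila, 1995, Theorem 6.9). Put $\Theta(x)=\limsup_{r\to0}r^{-d}\mu(B(x,r))$. The set $\{\Theta=\infty\}$ is $\mathcal H^d$-null, and $\{\Theta>0\}$ has $\sigma$-finite $\mathcal H^d$ measure.
- **Eilenberg's inequality** (Federer, 1969, 2.10.25). If $d$ is an integer, $Q$ has $\sigma$-finite $\mathcal H^d$ measure and $L:\mathbb R^D\to\mathbb R^d$ is Lipschitz, then $Q\cap L^{-1}(w)$ is countable for almost every $w$.
- **Alberti's theorem** (Alberti, 1994). Let $f$ be finite and convex on $\mathbb R^D$, and let $0<d<D$ be an integer. Up to an $\mathcal H^d$-null set, $\{x:\dim\partial f(x)\ge D-d\}$ is covered by countably many $d$-dimensional $C^2$ submanifolds.

Let $T=\nabla\psi$, so that $T_\#\nu=\mu$. Put $S_t(z)=\{x:\Gamma(x,z)\le t\}$ and
$$\mathcal Z=\{z:\mu(S_t(z))=o(t^{d/2})\text{ as }t\to0\}.$$
We first show that either hypothesis implies $\nu(\mathcal Z)=0$, and then deduce the geometric conclusion.

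**Step 1: the statistical hypothesis.** By (2),
$$b_n(\mu,\nu)\ge\int\mathbb E\min_{i\le n}\Gamma(X_i,z)\,d\nu(z),\qquad\mathbb E\min_{i\le n}\Gamma(X_i,z)\ge t\,\big(1-\mu(S_t(z))\big)^n.$$
Let $z\in\mathcal Z$ and $t=Rn^{-2/d}$. The last factor tends to $1$ for every fixed $R$, so $n^{2/d}\,\mathbb E\min_i\Gamma(X_i,z)\to\infty$. By Fatou's lemma, the hypothesis of part 1 forces $\nu(\mathcal Z)=0$.

**Step 2: the entropic hypothesis.** Let $\nu'=(\mathrm{id}+T)_\#\nu$. The function $\psi^*+\frac12\|\cdot\|^2$ has $z+Tz$ as a subgradient at $Tz$. It is therefore an optimal potential for $(\mu,\nu')$, with gap
$$\Gamma'(x,z+Tz)=\Gamma(x,z)+\tfrac12\|x-Tz\|^2.$$
Define
$$M_\varepsilon(z)=\varepsilon^{-d/2}\int e^{-\Gamma'(x,z+Tz)/\varepsilon}\,d\mu(x).$$
The objective in (3) for $(\mu,\nu')$ equals $\mathbb E\Gamma'(X,Y)+\varepsilon I(X;Y)$. Apply the Gibbs variational principle conditionally on $Y$, and then Theorem 3.1 with $\rho=\nu$. This gives
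$$-\int\log M_\varepsilon\,d\nu\le\frac{\Delta_\varepsilon(\mu,\nu')}\varepsilon-\frac d2\log\frac1\varepsilon\le\frac{\Delta_\varepsilon(\mu,\nu)}\varepsilon-\frac d2\log\frac1\varepsilon+\kappa.$$

The bound on the mass of balls gives $\varepsilon^{-d/2}\int e^{-\|x-Tz\|^2/2\varepsilon}d\mu(x)\le C'$. Hence $M_\varepsilon\le C'$ and, for every $R$,
$$M_\varepsilon(z)\le\varepsilon^{-d/2}\mu(S_{R\varepsilon}(z))+C'e^{-R}.$$
So $M_\varepsilon\to0$ on $\mathcal Z$. Fatou's lemma, applied to $\log(C'/M_\varepsilon)\ge0$, shows that the hypothesis of part 2 also forces $\nu(\mathcal Z)=0$.

**Step 3: the rank is at least $d$.** Fix a point $z\notin\mathcal Z$ at which Alexandrov's theorem applies. Write $x_0=Tz$, $H=H(z)$ and $k=\operatorname{rank}H$. For $x\in S_t(z)$ we have $\psi(z+w)\ge\psi(z)+\langle x,w\rangle-t$. Therefore
$$\langle x-x_0,w\rangle\le t+\tfrac12\langle Hw,w\rangle+o(\|w\|^2).$$
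Taking $\|w\|=\sqrt t$ shows that $S_t(z)\subset B(x_0,C\sqrt t)$ for small $t$. As $z\notin\mathcal Z$, it follows that $\Theta(x_0)>0$.

Taking $w\in\ker H$ with $\|w\|=R\sqrt t$, for arbitrarily large fixed $R$, shows that $S_t(z)$ lies within $o(\sqrt t)$ of $x_0+\operatorname{range}H$. Thus, for every $\delta\in(0,1)$ and all small $t$, the set $S_t(z)$ is covered by $C\delta^{-k}$ balls of radius $\delta\sqrt t$, with $C$ independent of $\delta$.

Now suppose that $\Theta(x_0)<\infty$. Then $x_0$ belongs to one of the sets
$$F_j=\{x:\mu(B(x,r))\le jr^d\text{ for all }r>0\}.$$
By the Besicovitch density theorem, after discarding a $\nu$-null set of points $z$, we have $\mu(B(x_0,r)\setminus F_j)=o(r^d)$. Each ball of the cover that meets $F_j$ has mass at most $j(2\delta\sqrt t)^d$. Hence
$$\limsup_{t\to0}t^{-d/2}\mu(S_t(z))\le Cj2^d\delta^{d-k}.$$
The left side is positive and $\delta$ is arbitrary, so $k\ge d$.

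We have shown that, up to a $\nu$-null set, $\{z:\Theta(Tz)<\infty\}$ is a Borel set $\Omega$ of Alexandrov points on which $\operatorname{rank}H\ge d$ and $Tz\in Q:=\{\Theta>0\}$.

**Step 4: the fibers are large.** For $R\in\mathbb N$, define the finite convex function
$$f_R(x)=\sup_{\|z\|\le R}\{\langle x,z\rangle-\psi(z)\}.$$
If $z\in\Omega\cap RB$, then $z\in\partial f_R(Tz)$. Let $E$ consist of the points $z\in\Omega\cap RB$ at which either

- $\operatorname{rank}H(z)>d$, or
- $\operatorname{rank}H(z)=d$ and $\dim\partial f_R(Tz)<D-d$.

Suppose that $|E|>0$. Since $T$ is differentiable at the points of $E$, this set is a countable union of sets on which $T$ is Lipschitz. Passing to a subset of positive volume, we may assume that $T|_E$ is Lipschitz, that the rank is a constant $k$, and that $LH(z)$ is onto for one fixed coordinate projection $L:\mathbb R^D\to\mathbb R^k$.

A Lipschitz extension of $LT|_E$ has derivative $LH$ almost everywhere on $E$. By the coarea formula,
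$$\mathcal H^{D-k}\big(E\cap(LT)^{-1}(w)\big)>0\quad\text{for a set of }w\in\mathbb R^k\text{ of positive volume}.\tag{8}$$

If $k>d$, then $\mathcal H^k(Q)=0$. So $L(Q)$ is null, which contradicts (8).

If $k=d$, then $Q\cap L^{-1}(w)$ is countable for almost every $w$. The set in (8) is then contained in countably many convex sets $\partial f_R(x)$ with $x\in T(E)$. Each has dimension less than $D-d$, which again contradicts (8).

Therefore $|E|=0$, and so $\nu(E)=0$.

**Conclusion.** If $d$ is not an integer, then $E=\Omega\cap RB$ for every $R$, so $\nu(\Omega)=0$. Hence $\mu$ is concentrated on the $\mathcal H^d$-null set $\{\Theta=\infty\}$.

If $d<D$ is an integer, then $\mu$ is concentrated on
$$\{\Theta=\infty\}\cup\bigcup_R\{x:\dim\partial f_R(x)\ge D-d\},$$
and Alberti's theorem applies. The case $d=D$ is trivial. In part 2, the bound on balls implies $\mu\ll\mathcal H^d$, so the null set carries no mass. ∎

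**Proof of Corollary 4.2.** Statement 2 implies 3 because $b_n\le\mathcal E_n$. Statement 3 implies 1 by Theorem 4.1, applied to a sequence of sets $A$ whose masses tend to $1$.

Assume 1, and let $A\subset B$ be a compact subset of one of the submanifolds. There is $K$ such that $|\langle x'-x,\xi\rangle|\le K\|x'-x\|^2$ for all $x,x'\in A$ and all normals $\xi$ at $x$ with $\|\xi\|\le1$. For $t\le1$, put
$$E_x=\{(2K+1)x+\xi+\tau:\ \xi\text{ normal at }x,\ \|\xi\|\le1,\ \tau\text{ tangent at }x,\ \|\tau\|\le\sqrt t\}.$$
These sets are uniformly bounded and have volume of order $t^{d/2}$. For $z\in E_x$ and $z'\in E_{x'}$,
$$\langle x-x',z-z'\rangle\ge\|x-x'\|^2-2\sqrt t\,\|x-x'\|\ge-t.$$
Lemma 3.4 gives $P(A,t)\lesssim t^{-d/2}$. The quantity $P(\cdot,t)$ is subadditive, and finite unions of such sets carry mass arbitrarily close to $1$. Statement 2 follows from (7). ∎

## C Proof of Theorem 4.3 and Proposition 4.4: Polynomial Gaps

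### C.1 Proof of Theorem 4.3

We test $\mu$ on ellipsoids, in the spirit of Oberlin (2003). Let $t\le1$, and let $G=G(n,t)$ be the set of Proposition 3.5. For $x\in G$, define the convex body
$$\tilde K_x=x+(K_t(x)\cap B)+\sqrt t\,B\subset3B.$$
Since $\nu$ has bounded density, $|\tilde K_x|\gtrsim1/n$. By (1), for $u\in\tilde K_x$ and $u'\in\tilde K_{x'}$,
$$\langle x-x',u-u'\rangle\ge\|x-x'\|^2-2t-2\sqrt t\,\|x-x'\|\ge-3t.\tag{9}$$

Let $u_x+E_x\subset\tilde K_x\subset u_x+DE_x$ be the John ellipsoid, which depends measurably on $x$. Its semi-axes $w_1\le\dots\le w_D$ satisfy
$$\sqrt t/D\le w_i\le3,\qquad w_1\cdots w_D\gtrsim1/n.$$
Put $C_x=u_x+\frac12E_x$, so that $|C_x|\gtrsim1/n$.

Suppose that $u\in C_x\cap C_{x'}$. For $w\in\frac12E_x$, apply (9) to $u+w\in\tilde K_x$ and $u\in\tilde K_{x'}$. This gives $\langle x'-x,w\rangle\le3t$. Thus $x'\in x+6tE_x^\circ$, where $E_x^\circ$ is the polar ellipsoid.

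The ellipsoid $x+6tE_x^\circ$ has semi-axes $a_i=6t/w_i$. They satisfy
$$a_D\le\dots\le a_1\lesssim\sqrt t,\qquad a_1\cdots a_{k+1}\lesssim nt^{k+1}.$$
It lies within $a_{k+1}$ of a $k$-plane, and it is covered by $\mathcal O(a_1\cdots a_k/a_k^k)$ balls of radius $a_k$. By (4),
$$\begin{aligned}\mu(x+6tE_x^\circ)&\lesssim(a_1\cdots a_{k+1})^\alpha\,(a_1\cdots a_{k-1})^{1-\alpha}\,a_k^{\,p-k+1-\alpha}\\&\lesssim(nt^{k+1})^\alpha\,t^{(p-k\alpha)/2}=n^\alpha t^{(1+\alpha)s_*/2}.\end{aligned}$$
The second line uses that the exponents $1-\alpha$ and $p-k+1-\alpha$ are nonnegative.

This bounds $\mu\{x'\in G:u\in C_{x'}\}$ for every $u$. By Fubini's theorem,
$$\frac{\mu(G)}n\lesssim\int_G|C_x|\,d\mu(x)=\int_{3B}\mu\{x\in G:u\in C_x\}\,du\lesssim n^\alpha t^{(1+\alpha)s_*/2}.$$
So $\mu(G)\lesssim(nt^{s_*/2})^{1+\alpha}$. For $t=cn^{-2/s_*}$ with a small constant $c$, we get $\mu(G)\le1/2$. Proposition 3.5 then gives $b_n(\mu,\nu)\ge t/4$. ∎

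### C.2 Proof of Proposition 4.4

Let $F_i$ be the distribution function of $\mu_i$.

**Upper bound.** For $t\le1$ and $x\in\operatorname{Supp}(\mu)$, set $r_i=t^{1/(1+\alpha_i)}$ and
$$E_x=\prod_{i\le q}\big[F_i(x_i-r_i),F_i(x_i+r_i)\big]\times[0,1]^{D-q}.$$
Then $|E_x|\gtrsim\prod_ir_i^{\alpha_i}=t^{s/2}$.

Take $z\in E_x$ and $z'\in E_{x'}$. Suppose that coordinate $i$ contributes negatively to $\langle x-x',z-z'\rangle$, say $x_i>x_i'$ and $z_i<z_i'$. Then $F_i(x_i-r_i)<F_i(x'_i+r_i)$, so $x_i-x_i'<2r_i$. Also,
$$z_i'-z_i\le F_i(x_i+r_i)-F_i(x_i-r_i)\lesssim r_i^{\alpha_i}.$$
Hence $\langle x-x',z-z'\rangle\ge-Ct$. Lemma 3.4 and (7) give $\mathcal E_n(\mu)\lesssim n^{-2/s}$.

**Lower bound.** Let $y(x)=D^{-1/2}(F_1(x_1),\dots,F_q(x_q),0,\dots,0)\in B$. Each $F_i$ is nondecreasing and $\alpha_i$-Hölder. Therefore $\langle x-x',y(x)-y(x')\rangle\le t$ implies
$$|F_i(x_i)-F_i(x_i')|\lesssim t^{\alpha_i/(1+\alpha_i)}\qquad\text{for all }i\le q.$$
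Under $\mu$, the variables $F_i(x_i')$ are independent and uniform. So for fixed $x$, the set of such $x'$ has mass $\lesssim t^{s/2}$.

These sets, centered at a maximal separated family in a Borel set $G$, cover $G$. Consequently $P(G,t)\gtrsim\mu(G)\,t^{-s/2}$.

For any $t>4b_n(\mu)$, Proposition 3.5 provides $G$ with $\mu(G)\ge1/2$ and $P(G,2Dt)\le6n$. Thus $t\gtrsim n^{-2/s}$. Letting $t$ decrease to $4b_n(\mu)$ gives $\mathcal E_n(\mu)\ge b_n(\mu)\gtrsim n^{-2/s}$. ∎
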